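\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
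\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\Xp}{\mathbf{X}^{\eta,\alpha}}
\newcommand{\Cm}{\|\mathbf{C}\|_\infty}

\title{A Short Complexity Proof for Accelerated\\ Regularized Partial Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Optimal Transport (POT) asks for the cheapest way to move a prescribed mass between two distributions. The recent PNAG-POT algorithm of K.~Nguyen et al.\ penalizes the marginal constraints quadratically, runs an accelerated gradient method, and rounds the result. Their main theorem states that $\mathcal O(n^{7/8}\varepsilon^{-1}\ln(n/\varepsilon))$ iterations give an $\varepsilon$-approximate plan. In this paper, we give a short and self-contained proof, with the same parameters and the same explicit iteration count. Rounding costs at most $\Cm$ per unit of constraint violation, and the quadratic penalty pays for this up to a small additive error. The theorem then follows from one chain of inequalities, with no Lagrange multipliers or sensitivity analysis. The explicit count requires that the initial momentum parameter not be very small, and we show that such a condition is necessary. With a smaller penalty, the same argument gives $\mathcal O(\sqrt n/\varepsilon)$ iterations under the same conventions, and $\mathcal O(n/\varepsilon)$ iterations without Slater's condition.
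\end{abstract}

\section{Introduction}

Optimal Transport (OT) matches two distributions of equal mass at the least possible cost. Partial Optimal Transport (POT) \cite{chapel} moves only a given amount of mass and treats the two marginals as capacities. It therefore applies to data with outliers or with unequal total masses.

Fast solvers for both problems usually compute a nearly feasible matrix and then round it. For OT, the standard rounding procedure is due to Altschuler, Weed and Rigollet \cite{awr}. Jambulapati, Sidford and Tian \cite[Lemma~1]{jst} observed that it makes the $\ell_1$ violation of the marginals an exact penalty. A.~D.~Nguyen et al.\ \cite{roundpot} extended both ideas to POT. Their procedure ROUND-POT gives an exact penalty with coefficient $23\Cm$, and it underlies the entropy-based solvers of \cite{roundpot,aspot}. Since entropy produces dense plans, another line of work uses quadratic terms. In particular, Blondel, Seguy and Rolet \cite{blondel} studied quadratic regularizers and quadratic marginal penalties for OT, and bounded the error of the penalties through the dual problem.

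K.~Nguyen et al.\ \cite{source} recently combined a strongly convex regularizer, a quadratic penalty, Nesterov's method and ROUND-POT into the algorithm PNAG-POT. Their main theorem \cite[Section~4.3]{source} bounds its iteration complexity, and theirs is the only proof of it that we know. That proof bounds the Lagrange multipliers of the regularized problem by means of a Slater point. It then applies Truemper's theorem on exterior penalties \cite{truemper} to bound the constraint violation, and a sensitivity inequality to bound the optimal value and the size of the penalty. Finally, it transfers these bounds to the last iterate and invokes the rounding theorem of \cite{roundpot}.

We show that the exact-penalty viewpoint of \cite{jst,roundpot} makes these steps unnecessary. The cost of a rounded matrix can be compared directly with the penalized objective, at every point of the domain. The comparison completes a square, as is customary for quadratic penalties (see \cite{lan} for their general complexity theory). What we add is a direct cost estimate for ROUND-POT, together with the observation that a matrix of bounded mass can violate only a few marginal constraints.

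\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove the main theorem of \cite{source} from two elementary lemmas and the classical convergence rate of Nesterov's method (Theorem~\ref{thm:main}). The lemmas replace the duality argument, Truemper's theorem and the rounding theorem. The classical rate is quoted in \cite{source}; we prove it in Appendix~\ref{app:rate}, so our proof uses no cited result.
\item We make explicit the role of the initial momentum parameter $\theta_0$. The order of the bound holds for every fixed $\theta_0\in(0,1]$, and the exact count of \cite{source} holds for all $\theta_0\ge1/12$. An example shows that the exact count cannot hold for all $\theta_0$ (Appendix~\ref{app:theta}).
\item As a by-product, we find that a smaller penalty suffices. This improves the iteration bound and removes Slater's condition (Corollary~\ref{cor:better}).
\end{itemize}

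\section{Preliminaries}

\subsection{Partial Optimal Transport}

All norms of matrices are entrywise, and $\inner{\cdot}{\cdot}$ is the entrywise inner product. We write $\ones$ for the all-ones vector and $(\cdot)_+$ for the entrywise positive part.

Fix marginals $\vr,\vc\in\RR^n_+$, a nonzero cost matrix $\vC\in\RR^{n\times n}_+$, and a mass $0<s\le\min\{\|\vr\|_1,\|\vc\|_1\}$. Let
\[
\Ss=\{\vX\in\RR_+^{n\times n}:\|\vX\|_1=s\},\qquad
\UU=\{\vX\in\Ss:\vX\ones\le\vr,\ \vX^\top\ones\le\vc\}.
\]
The POT problem is to minimize $\inner{\vC}{\vX}$ over $\UU$, and $\vX^*$ denotes a minimizer. A matrix $\vX$ is an \emph{$\varepsilon$-approximate solution} if $\vX\in\UU$ and $\inner{\vC}{\vX}\le\inner{\vC}{\vX^*}+\varepsilon$.

\begin{definition}[Slater's condition]
The problem satisfies Slater's condition with slack $\zeta>0$ if some $\vX\in\Ss$ has $\vX\ones\le\vr-\zeta\ones$ and $\vX^\top\ones\le\vc-\zeta\ones$.
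\end{definition}

Let $\rho$ be the smallest entry of $\vr$ and $\vc$, and put
\[
m=\min\{n,\lfloor s/\rho\rfloor\}\qquad(m=n\text{ if }\rho=0).
\]
Our only use of Slater's condition is that it forces $\rho\ge\zeta$, and hence $m\le s/\zeta$.

\subsection{Regularizers}

As in \cite{source}, the regularizer $R:\RR^{n\times n}\to\RR$ is $\mu$-strongly convex, $L$-smooth, and nonnegative on $\RR_+^{n\times n}$. The constant $U_R>0$ is any upper bound for $R$ on $\UU$. Examples are the quadratic regularizer and the weighted elastic net, whose $\ell_1$ term is linear on $\RR_+^{n\times n}$ and is extended linearly. Regularized POT (RPOT) minimizes $\inner{\vC}{\vX}+\eta R(\vX)$ over $\UU$, where $\eta>0$.

\section{Penalty Method and Rounding}

\subsection{Penalty Functions}

We collect the violations of the $2n$ marginal constraints in the vector
\[
\vv(\vX)=\big((\vX\ones-\vr)_+,\ (\vX^\top\ones-\vc)_+\big).
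\]
For $\alpha>0$, the penalized problem P-RPOT of \cite{source} is to minimize
\[
F(\vX)=\inner{\vC}{\vX}+\eta R(\vX)+\alpha\|\vv(\vX)\|_2^2
\]
over $\Ss$. Let $\Xp$ be its minimizer. Since $\vv(\vX^*)=0$, we have
\begin{equation}\label{eq:opt}
F(\Xp)\le F(\vX^*)\le\inner{\vC}{\vX^*}+\eta U_R .
\end{equation}
In the analysis we also use the linearly penalized cost
\[
\Phi(\vX)=\inner{\vC}{\vX}+\Cm\|\vv(\vX)\|_1 .
\]
Each entry of $\vX$ appears in one row sum and one column sum, so
\begin{equation}\label{eq:lip}
|\Phi(\vX)-\Phi(\vY)|\le3\Cm\|\vX-\vY\|_1\le3n\Cm\|\vX-\vY\|_2 .
\end{equation}
The first lemma shows that $F$ nearly dominates $\Phi$.

\begin{lemma}\label{lem:penalty}
For every $\vX\in\Ss$, we have $\displaystyle\Phi(\vX)\le F(\vX)+\frac{m\Cm^2}{2\alpha}$.
\end{lemma}

\begin{proof}
A row that violates its constraint has mass greater than $\rho$, and the total mass is $s$. Hence at most $m$ rows violate their constraints, and likewise at most $m$ columns. Each of the at most $2m$ nonzero entries $v$ of $\vv(\vX)$ satisfies
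\[
\Cm v\le\alpha v^2+\frac{\Cm^2}{4\alpha}.
\]
Sum these inequalities and use $R(\vX)\ge0$.
\end{proof}

\subsection{The Cost of Rounding}

ROUND-POT \cite{roundpot}, as called in \cite{source}, starts from the slack $\vp=(\vr-\vX\ones)_+$. Its enforcing procedure adjusts this slack to have mass $\|\vr\|_1-s$: it scales $\vp$ down if the mass is too large, and returns $\vp$ if the mass is already correct. For $\vX\in\Ss$ no other case occurs, because $0\le\vp\le\vr$ and
\[
\|\vp\|_1\ge\ones^\top(\vr-\vX\ones)=\|\vr\|_1-s.
\]
The same holds for the columns. On $\Ss$, ROUND-POT is therefore Algorithm~\ref{alg:round}. A scaling factor with zero denominator is read as $1$, and the last term in Step~4 is omitted when $\ve_1=0$.

\begin{algorithm}[H]
\caption{ROUND-POT \cite{roundpot} for an input $\vX\in\Ss$}\label{alg:round}
\begin{enumerate}
\item $\vp=(\vr-\vX\ones)_+$ and $\vq=(\vc-\vX^\top\ones)_+$.
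\item $\va=\vr-\dfrac{\|\vr\|_1-s}{\|\vp\|_1}\,\vp$ and $\vb=\vc-\dfrac{\|\vc\|_1-s}{\|\vq\|_1}\,\vq$.
\item $X'_{ij}=g_ih_jX_{ij}$, where $g_i=\min\{1,a_i/(\vX\ones)_i\}$ and $h_j=\min\{1,b_j/(\vX^\top\ones)_j\}$.
\item Return $\bar\vX=\vX'+\ve_1\ve_2^\top/\|\ve_1\|_1$, where $\ve_1=\va-\vX'\ones$ and $\ve_2=\vb-(\vX')^\top\ones$.
\end{enumerate}
\end{algorithm}

The second lemma shows that $\Phi$ dominates the cost after rounding. As in \cite[Lemma~7]{awr}, the proof keeps track of the mass removed by scaling.

\begin{lemma}\label{lem:round}
For every $\vX\in\Ss$, the output of Algorithm~\ref{alg:round} satisfies $\bar\vX\in\UU$ and $\inner{\vC}{\bar\vX}\le\Phi(\vX)$.
\end{lemma}

\begin{proof}
By Step~2, $\|\va\|_1=s$ and $\min\{\vr,\vX\ones\}=\vr-\vp\le\va\le\vr$. Hence $(\vX\ones-\va)_+=(\vX\ones-\vr)_+$. The corresponding statements hold for $\vb$.

Let $\Delta=s-\|\vX'\|_1$ be the mass removed in Step~3. The vectors $\ve_1$ and $\ve_2$ are nonnegative, and each has mass $\Delta$. Thus $\bar\vX$ is nonnegative with marginals $\va$ and $\vb$, so $\bar\vX\in\UU$. Removing mass does not increase the cost, and adding mass $\Delta$ increases it by at most $\Cm\Delta$. Finally, since $1-g_ih_j\le(1-g_i)+(1-h_j)$,
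\[
\Delta=\sum_{i,j}(1-g_ih_j)X_{ij}\le\|(\vX\ones-\va)_+\|_1+\|(\vX^\top\ones-\vb)_+\|_1=\|\vv(\vX)\|_1 .\qedhere
\]
\end{proof}

\section{Complexity Analysis of PNAG-POT}

\subsection{Smoothness and Convexity}

Put
\[
\sigma=\eta\mu,\qquad\beta=\eta L+4n\alpha,\qquad\kappa=\beta/\sigma>1 .
\]
By Cauchy--Schwarz, the linear map $\mathcal A\vX=(\vX\ones,\vX^\top\ones)$ has Euclidean operator norm at most $\sqrt{2n}$. The penalty $\alpha\|\vv(\vX)\|_2^2$ is convex, and its gradient $2\alpha\mathcal A^*\vv(\vX)$ is $4n\alpha$-Lipschitz because $(\cdot)_+$ is $1$-Lipschitz. Hence $F$ is $\sigma$-strongly convex and $\beta$-smooth.

\subsection{Gradient Method}

PNAG-POT applies Nesterov's method \cite[Section~2.2]{nesterov}, in the form given in \cite{vandenberghe}, and rounds the last iterate. Below, $\Pi_\Ss$ is the Euclidean projection onto $\Ss$. We start in $\Ss$, in keeping with the proof in \cite{source}, which uses $\|\vX^0\|_1=s$.

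\begin{algorithm}[H]
\caption{PNAG-POT \cite{source}}\label{alg:pnag}
\textbf{Input:} $\vX^0=\vV^0=\vY^0\in\Ss$ and $\theta_0\in(0,1]$. \quad\textbf{For} $i=0,\dots,k-1$:
\begin{enumerate}
\item If $i\ge1$, set $\gamma_i=\theta_{i-1}^2/t_{i-1}$, let $\theta_i>0$ solve $\theta_i^2/t_i=(1-\theta_i)\gamma_i+\sigma\theta_i$, and set
\[
\vY^i=\vX^i+\frac{\theta_i\gamma_i}{\gamma_i+\sigma\theta_i}(\vV^i-\vX^i).
\]
\item Set $\vX^{i+1}=\Pi_\Ss\big(\vY^i-t_i\nabla F(\vY^i)\big)$ and $\vV^{i+1}=\vX^i+(\vX^{i+1}-\vX^i)/\theta_i$.
\end{enumerate}
\textbf{Output:} $\bar\vX=\text{ROUND-POT}(\vX^k)$.
\end{algorithm}

The step size is either $t_i=1/\beta$ or the result of a line search. By the latter we mean any $t_i\in[1/\beta,1/\sigma)$ that passes the usual test
\begin{equation}\label{eq:descent}
F(\vX^{i+1})\le F(\vY^i)+\inner{\nabla F(\vY^i)}{\vX^{i+1}-\vY^i}+\frac1{2t_i}\|\vX^{i+1}-\vY^i\|_2^2 .
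\end{equation}
The step $1/\beta$ always passes this test. We use the classical convergence rate in the following form. It does not involve the transport structure, and its proof is recalled in Appendix~\ref{app:rate}.

\begin{proposition}[Rate of Nesterov's method]\label{prop:rate}
For every $k\ge2$,
\[
\frac\sigma2\|\vX^k-\Xp\|_2^2\le F(\vX^k)-F(\Xp)\le\frac{8\sigma s^2}{\theta_0^2\,\sinh^2\!\big(\frac{k-1}{2\sqrt\kappa}\big)} .
\]
\end{proposition}

\subsection{Iteration Complexity}

Given $\varepsilon>0$ and a Slater slack $\zeta$, the parameters of \cite{source} are $\eta=\varepsilon/(8U_R)$ and
\begin{equation}\label{eq:alpha}
\alpha=\frac{(s\Cm+\eta s^2)^2(\sqrt{2n}+1)}{2\zeta^2\varepsilon'},\qquad
\varepsilon'=\min\left\{\frac\varepsilon4,\ \frac{(s\Cm+\eta U_R)\,\varepsilon}{23\cdot2^{11/4}\,n^{1/4}\zeta\Cm}\right\}.
\end{equation}
(The proof in \cite{source} has $\eta U_R$ in place of $\eta s^2$. Our argument covers both choices.) The iteration count is
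\begin{equation}\label{eq:K0}
K_0=\sqrt\kappa\left[\ln\frac{64\cdot47^2\,n^2s^2\Cm^2}{\varepsilon^2}+\ln\frac{23}3\right].
\end{equation}
In \cite{source}, the quantities $s,\Cm,\zeta,\mu,L,U_R$ are treated as constants. With this convention $\alpha=\mathcal O(n^{3/4}/\varepsilon)$ and $\kappa=\mathcal O(n^{7/4}/\varepsilon^2)$, so
\[
K_0=\mathcal O\Big(\frac{n^{7/8}}{\varepsilon}\ln\frac n\varepsilon\Big).
\]
Part (b) of the next theorem is the main theorem of \cite{source}, with the dependence on $\theta_0$ made explicit. It is a special case of part (a).

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, $\eta=\varepsilon/(8U_R)$ and $N=ns\Cm/\varepsilon$. The output $\bar\vX$ of Algorithm~\ref{alg:pnag} is an $\varepsilon$-approximate solution of the POT problem in each of the following cases.
\begin{enumerate}
\item[(a)] $\alpha\ge2m\Cm^2/\varepsilon$ and $k\ge1+2\sqrt\kappa\,\ln(50N/\theta_0)$.
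\item[(b)] Slater's condition holds with slack $\zeta$, $\alpha$ is given by \eqref{eq:alpha}, and $k\ge K_0+2\sqrt\kappa\,\ln\frac1{12\theta_0}$. In particular, every $k\ge K_0$ suffices when $\theta_0\ge1/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, $\bar\vX\in\UU$. Every feasible plan has cost in $[0,s\Cm]$, so we may assume $\varepsilon<s\Cm$. Then $N\ge1$.

(a) We have $\sinh\frac{k-1}{2\sqrt\kappa}\ge\frac12(50N/\theta_0-1)\ge24N/\theta_0$. Proposition~\ref{prop:rate} therefore gives
\[
\|\vX^k-\Xp\|_2\le\frac{s}{6N}=\frac{\varepsilon}{6n\Cm}.
\]
Applying Lemma~\ref{lem:round}, inequality \eqref{eq:lip}, Lemma~\ref{lem:penalty} and inequality \eqref{eq:opt}, in this order, we obtain
\[
\inner{\vC}{\bar\vX}\le\Phi(\vX^k)\le\Phi(\Xp)+\frac\varepsilon2\le F(\Xp)+\frac{3\varepsilon}4\le\inner{\vC}{\vX^*}+\frac{7\varepsilon}8 .
\]

(b) We check the two conditions of (a). As $m$ is an integer, $m\le m^2\le(s/\zeta)^2$. Together with $\varepsilon'\le\varepsilon/4$, this gives
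\[
\alpha\ge\frac{4s^2\Cm^2}{\zeta^2\varepsilon}\ge\frac{4m\Cm^2}{\varepsilon}.
\]
Moreover, $376\sqrt{23/3}>1000>600\sqrt e$, so
\[
K_0=2\sqrt\kappa\,\ln\big(376\sqrt{23/3}\,N\big)\ge1+2\sqrt\kappa\,\ln(600N).
\]
Adding $2\sqrt\kappa\,\ln\frac1{12\theta_0}$ to both sides gives the condition on $k$.
\end{proof}

\begin{remark}
The pseudocode in \cite{source} permits any momentum parameter in $(0,1]$, while the rate quoted in its proof does not mention this parameter. The range $\theta_0\ge1/12$ contains the standard choice $\theta_0=1$. It also contains every initialization $\gamma_0\ge\beta$ in the parametrization of \cite{nesterov}, since then $\theta_0^2\ge1-\theta_0$. For any smaller fixed $\theta_0$, the count in (b) has the same order as $K_0$. Appendix~\ref{app:theta} shows that the exact count $K_0$ is false if $\theta_0$ is unrestricted.
\end{remark}

If one does not need the particular count \eqref{eq:K0}, the proof is shorter still: Lemma~\ref{lem:penalty} can be applied at $\vX^k$ itself.

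\begin{corollary}\label{cor:better}
Let $\eta=\varepsilon/(8U_R)$ and $\alpha\ge2m\Cm^2/\varepsilon$. Then $\bar\vX$ is an $\varepsilon$-approximate solution for every $k\ge1+(8s/\theta_0)\sqrt{\beta/\varepsilon}$.
\end{corollary}

\begin{proof}
Since $\sinh u\ge u$, Proposition~\ref{prop:rate} gives $F(\vX^k)-F(\Xp)\le32\beta s^2/(\theta_0(k-1))^2\le\varepsilon/2$. By the two lemmas and \eqref{eq:opt},
\[
\inner{\vC}{\bar\vX}\le F(\vX^k)+\frac\varepsilon4\le\inner{\vC}{\vX^*}+\frac{7\varepsilon}8.\qedhere
\]
\end{proof}

With the penalty \eqref{eq:alpha} and fixed $\theta_0$, this bound is $\mathcal O(n^{7/8}/\varepsilon)$. With $\alpha=2(m+1)\Cm^2/\varepsilon$ and $\theta_0=1$, it equals
\[
1+8s\sqrt{\frac L{8U_R}+\frac{8n(m+1)\Cm^2}{\varepsilon^2}} .
\]
Since $m\le s/\zeta$, this is $\mathcal O(\sqrt n/\varepsilon)$ under the convention above. Since $m\le n$, it is $\mathcal O(n/\varepsilon)$ for arbitrary marginals, without Slater's condition. The second bound is the relevant one for probability vectors $\vr$ and $\vc$. For these, $\zeta\le1/n$ cannot be constant, and $K_0$ is at least of order $n^{7/4}/\varepsilon$.

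\section{Conclusions}

We have derived the complexity guarantee of PNAG-POT from two inequalities that hold on the whole simplex. The rounded cost is at most the linearly penalized cost, and the latter exceeds the P-RPOT objective by at most $m\Cm^2/(2\alpha)$. Neither inequality depends on the solver, and the only property of the regularizer they use is nonnegativity. They therefore turn any convergence guarantee in objective value for P-RPOT into a guarantee for POT.

\appendix

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

The argument is the standard one. The potential function is that of \cite{vandenberghe}, and the bound on the product of the factors $1-\theta_i$ is a variant of the estimate in \cite[Section~2.2]{nesterov}.

The first inequality of the proposition follows from strong convexity and the optimality of $\Xp$. For the second, let $D=\|\vX^0-\Xp\|_2\le2s$, and for $i\ge1$ put
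\[
E_i=F(\vX^i)-F(\Xp)+\frac{\gamma_i}2\|\vV^i-\Xp\|_2^2 .
\]
Let $\ell_i(\vZ)=F(\vY^i)+\inner{\nabla F(\vY^i)}{\vZ-\vY^i}$, so that $\ell_i(\vZ)\le F(\vZ)-\frac\sigma2\|\vZ-\vY^i\|_2^2$. The point $\vX^{i+1}$ minimizes the $(1/t_i)$-strongly convex function $\ell_i+\frac1{2t_i}\|\cdot-\vY^i\|_2^2$ over $\Ss$. With \eqref{eq:descent}, this gives
\begin{equation}\label{eq:three}
F(\vX^{i+1})+\frac1{2t_i}\|\vZ-\vX^{i+1}\|_2^2\le\ell_i(\vZ)+\frac1{2t_i}\|\vZ-\vY^i\|_2^2\qquad(\vZ\in\Ss).
\end{equation}

\emph{The first step.} We have $\theta_0(\vV^1-\Xp)=(\vX^1-\Xp)-(1-\theta_0)(\vX^0-\Xp)$. Using this identity and then \eqref{eq:three} with $i=0$ and $\vZ=\Xp$, we get
\[
E_1\le F(\vX^1)-F(\Xp)+\frac{\|\vX^1-\Xp\|_2^2+D^2}{t_0}\le\frac{2D^2}{t_0}\le\frac{8\gamma_1s^2}{\theta_0^2}.
\]

\emph{Later steps.} Let $i\ge1$. Then $\theta_i\in(0,1)$ because $t_i<1/\sigma$, and $\gamma_{i+1}=\theta_i^2/t_i=(1-\theta_i)\gamma_i+\theta_i\sigma$. The definition of $\vY^i$ can be rewritten as
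\[
\vY^i=(1-\theta_i)\vX^i+\theta_i\vW,\qquad\text{where }\ \vW=\frac{(1-\theta_i)\gamma_i\vV^i+\theta_i\sigma\vY^i}{\gamma_{i+1}} .
\]
Also $\vX^{i+1}=(1-\theta_i)\vX^i+\theta_i\vV^{i+1}$. Taking $\vZ=(1-\theta_i)\vX^i+\theta_i\Xp$ in \eqref{eq:three} yields
\[
E_{i+1}\le(1-\theta_i)\big(F(\vX^i)-F(\Xp)\big)-\frac{\theta_i\sigma}2\|\vY^i-\Xp\|_2^2+\frac{\gamma_{i+1}}2\|\vW-\Xp\|_2^2 .
\]
Since $\vW$ is a convex combination of $\vV^i$ and $\vY^i$, the right side is at most $(1-\theta_i)E_i$. Hence $E_k\le\lambda_kE_1$, where $\lambda_k=\prod_{i=1}^{k-1}(1-\theta_i)$.

\emph{The product.} By induction, $\gamma_i=\lambda_i\gamma_1+(1-\lambda_i)\sigma$. Define $0=u_1<u_2<\cdots$ by
\[
\sinh^2u_i=\frac{\sigma(1-\lambda_i)}{\gamma_1\lambda_i},\qquad\text{so that}\qquad
\sinh^2u_i\le\frac{\sigma}{\gamma_1\lambda_i}\quad\text{and}\quad\cosh^2u_i=\frac{\gamma_i}{\gamma_1\lambda_i}.
\]
By the convexity of $\sinh^2$,
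\[
\frac{\sigma\theta_i}{\gamma_1\lambda_{i+1}}=\sinh^2u_{i+1}-\sinh^2u_i\le2(u_{i+1}-u_i)\frac{\sqrt{\sigma\gamma_{i+1}}}{\gamma_1\lambda_{i+1}} .
\]
Thus $u_{i+1}-u_i\ge\frac12\sqrt{\sigma t_i}\ge\frac1{2\sqrt\kappa}$, and so $u_k\ge\frac{k-1}{2\sqrt\kappa}$. The proposition follows from
\[
F(\vX^k)-F(\Xp)\le\lambda_kE_1\le\frac{\sigma}{\gamma_1\sinh^2u_k}\cdot\frac{8\gamma_1s^2}{\theta_0^2}.
\]

\section{Necessity of a Condition on $\theta_0$}\label{app:theta}

This appendix is not used in the proofs above.

\begin{proposition}
There is an instance satisfying Slater's condition for which Algorithm~\ref{alg:pnag}, run with $\eta=\varepsilon/(8U_R)$, the penalty \eqref{eq:alpha}, $t_i=1/\beta$ and $\theta_0=\kappa^{-1/2}$, fails to return an $\varepsilon$-approximate solution for some $k\ge K_0$.
\end{proposition}

\begin{proof}
Take $n=2$, $s=1$, $\varepsilon=\frac1{10}$, $\vr=\frac58\ones$ and $\vc=(\frac12+\zeta)\ones$, where $0<\zeta\le\frac18$. For $L\ge1$, let
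\[
\vC=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
R(\vX)=\frac12\|\vX\|_2^2+\frac{L-1}8(\ones^\top\vX\ones-1)^2,\qquad
\vX(x)=\frac14\begin{pmatrix}1+2x&1+2x\\1-2x&1-2x\end{pmatrix}.
\]
We may take $\mu=U_R=1$. The optimal cost is $\frac38$, and $\vX(0)$ is a Slater point with slack $\zeta$ and cost $\frac12$. The penalty $\alpha$ does not depend on $L$, and it tends to infinity as $\zeta\to0$. Up to an additive constant, $F(\vX(x))$ equals
\[
f(x)=x+\tfrac\eta2x^2+\alpha Q(x),\qquad Q(x)=(|x|-\tfrac18)_+^2 .
\]

Start from $\vX^0=\vX(\frac14)$. By symmetry between the columns, $\vX^i=\vX(x_i)$ for all $i$. Put $h=\beta^{-1/2}$, so that $\theta_i=h\sqrt\eta$ for all $i$. As long as the constraint $|x|\le\frac12$ is inactive,
\[
x_{i+1}=y_i-h^2f'(y_i),\qquad y_i=x_i+\frac{1-h\sqrt\eta}{1+h\sqrt\eta}(x_i-x_{i-1}),\qquad x_{-1}=x_0 .
\]
In the variables $x_i$ and $(x_i-x_{i-1})/h$, this agrees up to $\mathcal O(h^2)$ per step, on bounded sets, with Euler's method of step $h$ for
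\begin{equation}\label{eq:ode}
\ddot x+2\sqrt\eta\,\dot x+f'(x)=0,\qquad x(0)=\tfrac14,\quad\dot x(0)=0 .
\end{equation}
The time $T=hK_0$ depends on neither $\zeta$ nor $L$.

We first choose $\zeta$. The energy $H=\frac12\dot x^2+f(x)-\min f$ of \eqref{eq:ode} satisfies $-4\sqrt\eta\,H\le\dot H\le0$, and $H(0)=\alpha/64+\mathcal O(1)$ as $\alpha\to\infty$. For large $\alpha$ it follows that $|x|\le\frac13$ at all times, and that $H(T)/\alpha$ lies between two positive constants. The function $z(\tau)=x(T+\tau/\sqrt\alpha)$ satisfies $z''+Q'(z)=\mathcal O(\alpha^{-1/2})$. Along a sequence $\zeta\to0$, it therefore converges locally uniformly to a solution of $z''=-Q'(z)$ with positive energy. Such a solution is periodic and takes both signs. Hence we can fix $\zeta$ so that $|x|\le\frac13$ throughout and $x(T_1)=0$ for some $T_1>T$.

Now let $L\to\infty$, so that $h\to0$, and take $k=\lceil T_1/h\rceil\ge K_0$. Since $f'$ is Lipschitz, the recursion converges to \eqref{eq:ode} uniformly on bounded time intervals. In particular, the constraint stays inactive up to step $k$, and $x_k\to0$. For large $L$ the matrix $\vX^k$ is feasible, so rounding leaves it unchanged. Its cost tends to $\frac12>\frac38+\varepsilon$.
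\end{proof}

\end{document}
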